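# A Short Proof of the Convergence Rate of OBSCURE

Claude

*Autonomous unpublished manuscript*

## Abstract

*OBSCURE is the two-stage algorithm of Orabona, Jie and Caputo for $p$-norm Multi Kernel Learning. Its convergence rate is derived from a general regret bound, which compares the step sizes of the algorithm with the best ones in hindsight.*

*We show that no such comparison is needed. One telescoping inequality gives the stated rate for an iterate chosen at random, or for the average, and removes a logarithmic factor from it. We also show that two details of the printed theorem are false: the rate fails for the last iterate, and the constant $\sqrt6$ for the first stage can be exceeded. For both we give a counterexample and prove a corrected bound.*

## 1. Introduction

Multi Kernel Learning (MKL) trains a classifier on $F$ kernels at once. OBSCURE [7] does so in two stages. An online stage finds a starting point and a radius $R$. A stochastic sub-gradient stage then minimizes the objective $f$ in the ball of that radius. In the notation of Section 2, Theorem 1 of [7] asserts that after $T$ rounds of the second stage, with probability at least $1-\delta$, the optimization error is below

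$$\frac{c\sqrt q\sqrt{1+\log T}}{\delta}\,\min\left(\frac{c\sqrt q\sqrt{1+\log T}}{\lambda T},\ \frac{4R}{\sqrt T}\right),\qquad c=\sqrt2F^{1/q}+\lambda R. \tag{1}$$

It adds that $R<\sqrt6F^{2/q}\|u\|_{2,p}$ if $u$ separates the data and the first stage is run to convergence.

The contribution of this paper is a short, self-contained proof of (1), in which $4\sqrt{1+\log T}$ is lowered to $\sqrt8$ in the second term. The algorithm is unchanged. The printed theorem, however, cannot be proved word for word, and our statement departs from it in two places.

1. **The output.** In [7] the bound is written for the last iterate. We prove it for a uniformly random iterate, as in the analysis of Pegasos [13], and for the average. For the last iterate, (1) is false, although its first term holds up to a factor of 3 (Section 4.1).
2. **The radius.** We prove $R\le(2+2F^{2/q}/p)\|u\|_{2,p}$, under a condition that normalized kernels satisfy. This implies the printed bound except when $F^{2/q}$ is small. In that range the printed bound can fail, and the condition cannot be dropped either (Section 4.2).

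These remarks concern the text of [7]. We make no claim about the correctness of later versions, such as [8].

### 1.1. Proximal Regularization and Self-Tuned Steps

The step sizes of OBSCURE come from the balancing rule of Bartlett, Hazan and Rakhlin [1], which Do *et al.* [4] applied to proximal terms. The analysis in this line of work has four parts. One adds auxiliary regularizers to the losses and applies a regret theorem for strongly convex functions. One then proves by induction that the chosen weights are within a constant factor of the best weights, and finally exhibits a good sequence of weights. Lemma 1 of [7] extends the resulting bound to general norms through the duality framework of [12].

Our proof uses none of these four parts. We bound the regret by a multiple of a number $s_T$ that the algorithm already stores, and we read both rates off its recursion. The ingredients are known. The potential is that of mirror descent [2], written in dual variables. Bounding the regret by the tuning parameter, and that parameter through its square, is the method of AdaHedge [3]; see also [9]. For the first stage we use the $p$-norm Perceptron argument [5]. To our recollection, [8] has a radius bound of the same form for a constant step.

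Section 2 fixes the notation, Section 3 states and proves the theorem, and Section 4 justifies the two corrections.

## 2. $p$-norm Multi Kernel Learning

### 2.1. Definitions

**Norms.** Let $1<p\le2$ and $1/p+1/q=1$. A vector $w=[w^1,\dots,w^F]$ has one component in each of $F$ Hilbert spaces. We abbreviate the group norm and its dual as

$$\|w\|=\|w\|_{2,p}=\Big(\sum_j\|w^j\|_2^p\Big)^{1/p},\qquad \|v\|_*=\|v\|_{2,q}.$$

Hölder's inequality gives $|w\cdot v|\le\|w\|\|v\|_*$.

**Features.** The training set is $\{(x_i,y_i)\}_{i=1}^N$, and $\phi=[\phi^1,\dots,\phi^F]$ is the joint feature map. For $y\ne y_i$ put $z_{i,y}=\phi(x_i,y_i)-\phi(x_i,y)$. In the *block map* of [7, Eq. (4)], $\phi^j(x,y)$ places a vector $\phi'^j(x)$ in the block of class $y$ and zero elsewhere. The hypothesis $\|\phi^j(x_i,y_i)\|_2\le1$ of [7] then gives

$$\|z_{i,y}\|_*\le G \tag{2}$$

with $G=\sqrt2F^{1/q}$. We use only (2), so any joint map is allowed, with its own $G$.

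**Objective.** The loss is $\ell(w,x_i,y_i)=\max_{y\ne y_i}\max(0,1-w\cdot z_{i,y})$. For $\lambda>0$, let $w^*$ minimize

$$f(w)=\frac\lambda2\|w\|^2+\frac1N\sum_{i=1}^N\ell(w,x_i,y_i).$$

A vector $u$ *separates* the data if it has zero loss on every sample.

### 2.2. Smoothness of the Group Norm

Let $H(v)=\frac12\|v\|_*^2$. Its gradient $w=\nabla H(v)$ has components $w^j=(\|v^j\|_2/\|v\|_*)^{q-2}v^j$, with $\nabla H(0)=0$. By substitution,

$$w\cdot v=\|w\|^2=\|v\|_*^2. \tag{3}$$

We need one standard inequality (see [6]), whose proof we include.

**Lemma 1.** *For all $v$ and $g$,* $\;H(v+g)\le H(v)+\nabla H(v)\cdot g+\frac{q-1}2\|g\|_*^2$.

***Proof.*** It suffices to bound the second derivative of $r\mapsto H(v+rg)$ by $(q-1)\|g\|_*^2$. If the line $v+rg$ meets the origin, that derivative equals $\|g\|_*^2$. Otherwise $S(r)=\sum_j\|v^j+rg^j\|_2^q$ is positive and $C^2$, and Hölder's inequality gives

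$$S''\le q(q-1)\sum_j\|v^j+rg^j\|_2^{q-2}\|g^j\|_2^2\le q(q-1)S^{1-2/q}\|g\|_*^2.$$

Since $2/q\le1$, we get $(\frac12S^{2/q})''\le\frac1qS^{2/q-1}S''\le(q-1)\|g\|_*^2$. ∎

## 3. The OBSCURE Algorithm

We write Algorithms 1 and 2 of [7] in the variable $v_t=\bar\theta_t/q$, so that $w_t=\nabla H(v_t)$. In both stages, round $t$ draws an index $i_t$ uniformly and independently. If $w_t$ has positive loss on that sample, $z_t$ is a vector $z_{i_t,y}$ attaining the loss. Otherwise $z_t=0$.

> **Stage 1 (online).** Start from $v_1=0$. On a round with positive loss set
> $$\eta_t=\min\Big(1-\frac{w_t\cdot z_t}{q\|z_t\|_*},\,1\Big),$$
> and otherwise set $\eta_t=0$. Update $v_{t+1}=v_t+\eta_tz_t/q$. Return the final $v$ and $w$, and $R=\sqrt{2f(w)/\lambda}$.

> **Stage 2 (batch).** Let $v_1,w_1,R$ be the output of Stage 1, and let $s_0=0$. On round $t$ set
> $$L_t=\lambda\|v_t\|_*+\|z_t\|_*,\qquad d_t=\lambda t+s_{t-1},\qquad \tau_t=\tfrac12\Big(\sqrt{d_t^2+qL_t^2/R^2}-d_t\Big),$$
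> $$s_t=s_{t-1}+\tau_t,\qquad a_t=\lambda t+s_t,\qquad g_t=\lambda v_t-z_t,$$
> $$v_{t+1/2}=v_t-g_t/a_t,\qquad v_{t+1}=\min\big(1,R/\|v_{t+1/2}\|_*\big)\,v_{t+1/2}.$$

**Theorem 1.** *Assume (2). Let $R$ be the value returned by Stage 1, and let $c=G+\lambda R$.*

*(a) Let $\hat w_T$ be either a uniformly random one of the Stage 2 iterates $w_1,\dots,w_T$, or their average. For every outcome of Stage 1,*

$$\mathbb E f(\hat w_T)-f(w^*)\le B_T:=\min\left(\frac{qc^2(1+\log T)}{\lambda T},\ cR\sqrt{\frac{8q}T}\right).$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$, we have $f(\hat w_T)-f(w^*)<B_T/\delta$.*

*(b) Suppose that $u$ separates the data and that $\|z_{i,y}\|_*>1/q$ for all $i$ and $y\neq y_i$. Then Stage 1 almost surely reaches zero loss in finitely many rounds, and at that point $R\le(2+G^2/p)\|u\|$.*

Take $G=\sqrt2F^{1/q}$. Then $B_T/\delta$ is at most (1). The factor in (b) is always below $4F^{2/q}$. It is below $\sqrt6F^{2/q}$ when $F^{2/q}>2/(\sqrt6-2/p)$, which covers all $F\ge2$ for $p=2$, and all $p$ once $F^{2/q}\ge4.45$. The condition in (b) holds for the block map with normalized kernels, where $\|z_{i,y}\|_*=G$.

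### 3.1. The Batch Stage

***Proof of Theorem 1(a).*** We have $\frac\lambda2\|w\|^2\le f(w)$ for every $w$, and $0<f(w^*)\le f(w_1)=\frac\lambda2R^2$. Hence $\|w^*\|\le R$ and $\|v_1\|_*=\|w_1\|\le R$. The rescaling keeps $\|v_t\|_*\le R$, so $\|g_t\|_*\le L_t\le c$. Since $a_t=d_t+\tau_t$, the definition of $\tau_t$ says that

$$4R^2\tau_ta_t=qL_t^2. \tag{4}$$

**The potential.** Fix $u$ with $\|u\|\le R$, and put

$$D(v)=H(v)-u\cdot v+\tfrac12\|u\|^2,\qquad D_t=D(v_t).$$

Hölder's inequality gives $0\le D_t\le2R^2$. If $\|e\|_*=1$, the derivative of $r\mapsto D(re)$ is $r-u\cdot e$, which is nonnegative for $r\ge R$. So the rescaling does not increase $D$. By Lemma 1 and (4),

$$a_tD_{t+1}\le a_tD_t-g_t\cdot(w_t-u)+2R^2\tau_t. \tag{5}$$

**One round.** Let $f_t(w)=\frac\lambda2\|w\|^2+\ell(w,x_{i_t},y_{i_t})$. The vector $-z_t$ is a sub-gradient of the loss at $w_t$, so by (3),

$$f_t(w_t)-f_t(u)\le\tfrac\lambda2\big(\|w_t\|^2-\|u\|^2\big)-z_t\cdot(w_t-u)=g_t\cdot(w_t-u)-\lambda D_t.$$

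Insert (5), and use $a_t-\lambda=a_{t-1}+\tau_t$, with $a_0=0$, and $\tau_tD_t\le2R^2\tau_t$. This gives

$$f_t(w_t)-f_t(u)\le a_{t-1}D_t-a_tD_{t+1}+4R^2\tau_t. \tag{6}$$

Summing over $t$,

$$\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big)\le4R^2s_T. \tag{7}$$

**The two rates.** By (4), $\tau_t(\lambda t+s_t)\le K:=qc^2/(4R^2)$. Keeping only $\lambda t$ gives $\tau_t\le K/(\lambda t)$. Keeping only $s_t$ gives $s_t^2-s_{t-1}^2\le2\tau_ts_t\le2K$. Therefore

$$s_T\le\min\big(K(1+\log T)/\lambda,\ \sqrt{2KT}\big),$$

that is, $4R^2s_T\le TB_T$.

Now take $u=w^*$ in (7). Since $i_t$ is independent of $w_t$, taking expectations gives

$$\frac1T\sum_{t=1}^T\mathbb Ef(w_t)-f(w^*)\le B_T.$$

This is the claim for a random iterate, and convexity gives it for the average. The probability bound is Markov's inequality for the nonnegative variable $f(\hat w_T)-f(w^*)$. ∎

### 3.2. The Online Stage

***Proof of Theorem 1(b).*** Put $\kappa=2+G^2/p$. On a round with positive loss we have $w_t\cdot z_t<1\le u\cdot z_t$ and $\eta_{\min}\le\eta_t\le1$, where $\eta_{\min}=1-1/(q\min_{i,y}\|z_{i,y}\|_*)>0$. Lemma 1 and $(q-1)/q=1/p$ give

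$$\|v_{t+1}\|_*^2-\|v_t\|_*^2\le\frac{\eta_t}q\Big(2w_t\cdot z_t+\frac{\eta_tG^2}p\Big)\le\frac{\kappa\eta_t}q\le\kappa\,u\cdot(v_{t+1}-v_t).$$

Summing, $\|v_t\|_*^2\le\kappa\,u\cdot v_t\le\kappa\|u\|\|v_t\|_*$. Thus $\|w_t\|=\|v_t\|_*\le\kappa\|u\|$ at all times.

It follows that $\sum_{k<t}\eta_k\le q\,u\cdot v_t\le q\kappa\|u\|^2$, so the number of updates is bounded. While some sample has positive loss, each round makes an update with probability at least $1/N$. Zero loss is therefore reached almost surely, and then $R=\|w_t\|\le\kappa\|u\|$. ∎

## 4. Limits of the Printed Statement

The proof of Theorem 1 is complete. This section shows why it must differ from the statement in [7]. All the examples have $F=1$ and $p=q=2$, so the norms are Euclidean and $v_t=w_t$.

### 4.1. The Last Iterate

Rounds with zero loss hardly reduce the step size, so a late update can be very large. The same mechanism defeats the last iterate of AdaGrad-Norm [11, Proposition 2.3], [10]. In those papers a time-dependent oracle delays the update. Here the sampling is uniform, and the delay comes from the regularizer.

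**Proposition 1.** *There are an instance with the block map and three unit-norm samples, and a time $T$, such that $f(w_T)-f(w^*)$ exceeds (1) with probability greater than $\delta=1/20$.*

***Proof.*** Let $R$ be large; asymptotic notation refers to $R\to\infty$. Put

$$\epsilon=\frac{\sqrt2\,(1+R^{-1/2})}R,\qquad\lambda=\frac{5-2\epsilon}{3(R^2-1/2)}=\Theta(R^{-2}).$$

Use three classes and $\phi'(x)=x$. The samples are $x_0=(1,0)$ and $x_\pm=(\epsilon,\pm\sqrt{1-\epsilon^2})$, all with label 1. Run Stage 1 for one round. With probability $1/9$, that round and the first round of Stage 2 both draw $x_0$. Condition on this event.

Up to exchanging classes 2 and 3, Stage 1 returns $w_1=\frac12[x_0,-x_0,0]$. Its losses are $\frac12$, $1-\frac\epsilon2$ and $1-\frac\epsilon2$, so the returned radius is exactly $R$. In Stage 2 we have $z_1=[x_0,0,-x_0]$ and $a_1=1/R+O(R^{-2})$. Hence

$$w_2=\tfrac R{\sqrt2}[x_0,0,-x_0]+O(1),$$

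and all its blocks are multiples of $x_0$. Its smallest margin is $1+R^{-1/2}+O(1/R)$, attained on both $x_\pm$ against class 2. So $w_2$ has zero loss.

Let $n>2$ be the next time at which the iterate has positive loss on some sample. For $2\le t<n$, whichever sample is drawn, $z_t=0$ and $w_{t+1}=(1-\lambda/a_t)w_t$. Also $L_t\le\lambda R$, so (4) gives $\tau_t\le\lambda$, and therefore $a_1\le a_t\le a_1+2\lambda t$. As long as $t\le R$, each such round multiplies the margins by $1-\Theta(1/R)$. Thus $n$ is deterministic, $n=\Theta(\sqrt R)$, and $a_{n-1}=\Theta(1/R)$.

With probability $2/3$, round $n$ draws one of $x_\pm$, say $x_+$. Then $z_n=[x_+,-x_+,0]$. By (4), $\tau_n=O(1/R)$, so $a_n=\Theta(1/R)$. The vector $v_{n+1/2}=(1-\lambda/a_n)w_n+z_n/a_n$ has norm $O(R)$, so it is rescaled by a factor bounded away from zero. Its margin on $x_-$ against class 2 is

$$O(1)+2(2\epsilon^2-1)/a_n=-\Theta(R).$$

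Take $T=n+1$. Since $f(w^*)\le f(0)=1$, we get $f(w_T)-f(w^*)=\Omega(R)$ with probability at least $2/27>1/20$. But $c=O(1)$, so (1) is $O(R^{3/4}\sqrt{\log R})$. ∎

Taking $T=n$ also refutes the reading in which the output is $w_{T+1}$. The first term of (1) does survive up to a constant, by the suffix-averaging argument of Shamir and Zhang [14].

**Proposition 2.** *In the setting of Theorem 1(a),* $\;\mathbb Ef(w_T)-f(w^*)\le3qc^2(1+\log T)/(\lambda T)$.

***Proof.*** Put $b=qc^2/\lambda$ and $e_t=\mathbb Ef(w_t)-f(w^*)$, and let $A_k$ be the mean of $e_k,\dots,e_T$. Inequality (6) holds on every sample path, so we may take $u=w_k$, for which $D_k=0$. Sum it over $k\le t\le T$, using $4R^2\tau_t\le b/k$. Since $i_t$ is independent of $(w_k,w_t)$, taking expectations gives $A_k-e_k\le b/k$. Hence, for $k<T$,

$$A_{k+1}-A_k=\frac{A_k-e_k}{T-k}\le\frac bT\Big(\frac1k+\frac1{T-k}\Big).$$

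Sum over $k$, and use $e_T=A_T$ and $A_1\le b(1+\log T)/T$. ∎

### 4.2. The Radius

In this subsection all samples have label 1, and we use $\phi(x,1)=[x,0]$ and $\phi(x,2)=\phi(x,3)=[0,x]$. This is the two-class block map, with the wrong class repeated because [7] requires at least three classes. The iterates of Stage 1 have the form $w=\frac12[P,-P]$. The margin on $x$ is $P\cdot x$, and an update adds $\eta_tx$ to $P$.

**Proposition 3.** *There is a set of unit-norm samples, separated by a vector $u$, on which Stage 1, run until zero loss, returns $R>\sqrt6\|u\|$ with positive probability.*

***Proof.*** Let $\epsilon=1/100$ and $U=(1/\epsilon,0,0)$. All samples will be unit vectors of $\mathbb R^3$ with first coordinate $\epsilon$, so $u=\frac12[U,-U]$ separates them. Write $P=\alpha U+P'$ with $P'\perp U$.

Choose the first sample arbitrarily. After its update, $\|P\|^2=U\cdot P=1$ and $\alpha=\epsilon^2$. Choose each further sample to have margin exactly $0.9$ at the current $P$. Its step is $\eta=1-0.9/\sqrt8$. The update adds $\eta$ to $U\cdot P=\alpha/\epsilon^2$, and adds $\gamma\eta$ to $\|P\|^2$, where $\gamma=1.8+\eta>2.48$. Consequently

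$$\|P'\|^2=\alpha(\gamma-\alpha)/\epsilon^2-(\gamma-1).$$

A next sample with margin $0.9$ exists provided $(1-\epsilon^2)\|P'\|^2-(0.9-\alpha)^2\ge0$. This expression is concave in $\alpha$, and it is positive at $\alpha=\epsilon^2$ and at $\alpha=2.45$. So the construction continues until $\alpha>2.45$, which takes finitely many steps.

Let these samples be the training set. With positive probability they are drawn in the order constructed. Later updates only increase $\alpha$, and zero loss is reached almost surely by Theorem 1(b). At that point $R\ge\alpha\|u\|>2.45\|u\|>\sqrt6\|u\|$. ∎

Finally, the condition $\|z_{i,y}\|_*>1/q$ cannot be dropped. Take a single sample with $\|z_{1,y}\|_*=\zeta\in(0,\frac12)$. The problem is separable, but the margin follows

$$m\leftarrow m+\frac{\zeta^2}2\Big(1-\frac m{2\zeta}\Big)$$

and increases from 0 to $2\zeta<1$. Stage 1 thus converges with $R^2\ge2(1-2\zeta)/\lambda$, which is unbounded as $\lambda\to0$.

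## 5. Conclusions and Discussion

The rate of OBSCURE follows from the identity (4) that defines its step size. That identity bounds the regret by $4R^2s_T$, and the two summands of $a_t=\lambda t+s_t$ give the two rates. Beyond Hölder's inequality and (3), the only property of the group norm that enters is Lemma 1, and the loss enters part (a) only through its nonnegativity and its bounded sub-gradients.

To obtain the $O(1/\sqrt T)$ guarantee for small $\lambda$, an implementation should return the average or a random iterate. The last iterate keeps the $O(\log T/(\lambda T))$ rate.
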